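\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the cost of many dates in simulation based optimal stopping with linear boundaries:\\ $\log^*$ upper and lower bounds}
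\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many sample paths are needed to find a nearly optimal stopping rule when there are $K$ stopping dates. We assume that the rewards are bounded and that the optimal stopping region is a Boolean combination of $s$ half-spaces in a given $d$-dimensional feature space. The dynamics are otherwise arbitrary and are seen only through $M$ independent paths. We construct a rule whose expected loss is, up to logarithms of $sdM$, at most of order $\sqrt{sd/M}+sd^3(\log^*K)^3/M$. Here $\log^*K$ is the number of logarithms needed to bring $K$ down to $1$. The usual maximization of the Monte Carlo value can lose an amount of order $\min\{1,\sqrt{\log K/M}\}$. The dependence on $K$ cannot be removed altogether: already for half-planes, every algorithm has worst case loss at least of order $\min\{1,\sqrt{\log^*K}/M\}$ for large $K$. Under an additional margin condition we obtain fast rates with constants that depend on the margin parameters but not on $K$.
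\end{abstract}

\section{Introduction}

A common way to price a Bermudan option is to describe the exercise region by a few parameters and to fit them on simulated paths \citep{A,G}. \citet{B} analysed this procedure with the tools of statistical classification. He showed that, if the family of regions contains the optimal one or approximates it well, and a margin condition holds, then the loss of the fitted rule can decrease faster than $M^{-1/2}$ in the number $M$ of paths. \citet{BB} extended the analysis to randomized rules.

In these results the number $K$ of dates is fixed, and it enters the constants. The lower bound of \citet{B} concerns two dates, where stopping is a classification problem. In applications $K$ is often large, for instance when a continuous time problem is discretized. This raises the question whether stopping at many dates is statistically harder than classification, given that the optimal region has a simple form.

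To our knowledge the best general dependence on $K$ is logarithmic. \citet{GDB} showed that $O(D\varepsilon^{-2}\log K)$ paths suffice to come within $\varepsilon$ of the best rule in a family of Vapnik--Chervonenkis (VC) dimension $D$. Their bound makes no use of the assumption that the optimal region belongs to the family. Bounds free of $K$ are known for independent rewards \citep{JKMS}, and for sequential decisions when the correct decision is observed at every date \citep{Li}. A sample path of a general stopping problem does not show the correct decisions.

We answer the question for bounded rewards and optimal regions that are cut out by finitely many linear inequalities in given features. The number of paths needed for a fixed small loss tends to infinity with $K$, but it lies between two powers of $\log^*K$. Moreover, $K$ disappears from the leading term of the loss. Maximizing the Monte Carlo value over the family does not achieve this, since it can require order $\log K$ paths.

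The upper bound rests on an inequality for Snell envelopes, Lemma~\ref{list}. Given $N$ candidate sets, we select from one path a list of dates whose length is polynomial in $\log N$. If a candidate lies inside the optimal stopping region, then the list contains a visit to it with probability at least proportional to its early exercise premium, up to a small error. The listed points define a much smaller family of candidates, and we repeat this reduction $\log^*K$ times. For the lower bound we let different paths carry information on different blocks of digits of the boundary, in such a way that no single path shows which of its contents are relevant.

Several ingredients come from earlier work. The list is built with multiplicative weights \citep{LW}. The geometric Lemma~\ref{frames} is a version of the container lemma of \citet{BKMS}, which uses the triangulation of \citet{Cl}. Recursions of depth $\log^*$ and lower bounds of the same type occur in differentially private learning \citep{BNS,ALMM}; no privacy constraint is present here.

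\section{Main setup}

Let $X_1,\dots,X_K$, $K\ge2$, be a Markov chain on a measurable space $E$, with natural filtration $(\F_k)$. We are given measurable rewards $G_k:E\to[0,1]$ and feature maps $\varphi_k:E\to\R^d$, and we put $Z_k=G_k(X_k)$ and $\xi_k=\varphi_k(X_k)$. The Snell envelope $V$ and the continuation values $Q$ are defined by
\[
V_K=Z_K,\qquad Q_k=\E[V_{k+1}\mid\F_k],\qquad V_k=\max\{Z_k,Q_k\},\quad k<K;
\]
see \citet{PS}. The loss of a stopping time $\tau\in\{1,\dots,K\}$ is
\[
\Delta(\tau)=\sup_\sigma\E Z_\sigma-\E Z_\tau=\E V_1-\E Z_\tau .
\]
For a Borel set $S\subset\R^d$, let $\tau(S)$ be the first $k<K$ with $\xi_k\in S$, and $K$ if there is none.

An \emph{algorithm} receives $M$ independent copies of $(X_1,\dots,X_K)$ and returns a stopping rule $\tau_M$ to be used on a new path. It may be randomized, and $\tau_M$ need not be a first entry time. It knows $G_k$ and $\varphi_k$, but it has access to the law of the chain only through the $M$ paths. Thus $\Delta(\tau_M)$ is a function of the sample. Its expectation is the bias of the lower price estimate computed on fresh paths.

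The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\log^*K$ for the least $j$ such that the $j$-fold iterate of $\log_2$ at $K$ is at most $1$. For example, $\log^*K\le5$ for $K\le2^{65536}$.

\section{Main results}

\paragraph{Definition} Fix $s\ge1$ and a function $\Psi:\{-1,0,1\}^s\to\{0,1\}$, known to the algorithm. Let $\fS$ be the family of sets
\[
S_\theta=\{x\in\R^d:\Psi(\sgn\ip{\theta_1}{x},\dots,\sgn\ip{\theta_s}{x})=1\},\qquad\theta\in(\R^d)^s .
\]

\paragraph{Assumption (A)} There is $S^*=S_{\theta^*}\in\fS$ such that almost surely, for all $k<K$,
\[
Z_k\ge Q_k\ \text{ if }\xi_k\in S^*,\qquad Z_k\le Q_k\ \text{ if }\xi_k\notin S^* .
\]

\paragraph{Example} If the features are the monomials in time and state up to a given degree, then $\fS$ consists of regions with polynomial, time dependent boundaries. For $E=\R^2$ and $\varphi_k(x)=(x_1,x_2,1)$, the definition covers the open half-planes ($s=1$) and the quadrants $\{x_1>t_1,\,x_2>t_2\}$ ($s=2$).

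\medskip
Throughout we put $\ell=\log(sdM)$.

\begin{thm}\label{UP}
For all $K,M\ge2$ there is an algorithm such that, for every chain satisfying \textup{(A)},
\begin{equation}\label{up}
\E\Delta(\tau_M)\le C\sqrt{\frac{sd\,\ell}{M}}+C\,\frac{sd^3(\log^*K)^3\,\ell}{M}.
\end{equation}
\end{thm}

\begin{rem}
The proof uses neither the Markov property nor any regularity of the dynamics. The algorithm is explicit, and its output is the first entry time into a set that need not belong to $\fS$. It enumerates large families of sets, so we make no claim about its practical running time.
\end{rem}

The next theorem shows that some dependence on $\log^*K$ is necessary.

\begin{thm}\label{LB}
There is an absolute constant $K_0$ with the following property. For all $K\ge K_0$ and $M\ge1$ there are rewards $G_k:\R^2\to[0,1]$ and a finite set $\mathcal P$ of laws of Markov chains in $\R^2$, each satisfying \textup{(A)} with strict inequalities and with a quadrant as $S^*$, such that every algorithm satisfies
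\[
\max_{\P\in\mathcal P}\E\Delta(\tau_M)\ge c\min\Big\{1,\frac{\sqrt{\log^*K}}{M}\Big\}.
\]
The same holds with half-planes in place of quadrants.
\end{thm}

A margin condition removes the dependence on $K$ and gives a faster rate.

\begin{thm}\label{FAST}
For $\alpha,A>0$ and $K,M\ge2$ there is an algorithm with the following property. If \textup{(A)} holds and
\begin{equation}\label{margin}
\P\Big(\min_{k<K}|Z_k-Q_k|<\delta\Big)\le A\delta^\alpha\quad\text{for all }\delta>0,
\end{equation}
then, with $C_{\alpha,A}$ depending only on $\alpha$ and $A$,
\[
\E\Delta(\tau_M)\le C_{\alpha,A}\Big(\frac{sd\,\ell}{M}\Big)^{\frac{1+\alpha}{2+\alpha}}+C\,\frac{sd^2\ell}{M}.
\]
\end{thm}

Neither upper bound holds for the usual optimization algorithm.

\begin{prop}\label{ERM}
Consider the family of quadrants, or that of open half-planes. For $K\ge12$ and $M\ge1$ there is a problem in $\R^2$ satisfying \textup{(A)} with $S^*$ in this family such that every maximizer $S_M$ of $\sum_{i=1}^MZ^{(i)}_{\tau(S)}$ over the family satisfies
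\[
\E\Delta(\tau(S_M))\ge c\min\big\{1,\sqrt{\log K/M}\big\}.
\]
If $K>11^M$, the problem also satisfies $|Z_k-Q_k|\ge1/12$ for all $k<K$.
\end{prop}

\paragraph{Discussion} Consider half-planes and a fixed, sufficiently small target loss. By Theorems~\ref{UP} and~\ref{LB}, for large $K$ the number of paths needed in the worst case lies between
\[
c\,(\log^*K)^{1/2}\quad\text{and}\quad C\,(\log^*K)^3\log(2\log^*K).
\]
In particular, no number of paths suffices for all $K$. We do not determine the exact power of $\log^*K$.

For half-spaces the first term in \eqref{up} is optimal up to $\sqrt\ell$. Indeed, take $Z_1=1/2$ and $Z_K\in\{0,1\}$, with zero rewards and features in between. This is classification with a half-space as Bayes rule, where the minimax excess risk is at least $c\sqrt{d/M}$ for $M\ge d\ge2$ \citep{MN}.

The exponent in Theorem~\ref{FAST} is the limiting exponent of \citet{B} for parametric families. His margin condition, with constants $A_{0,k}$ and $\delta_0$, implies \eqref{margin} with $A=\max\{\sum_kA_{0,k},\delta_0^{-\alpha}\}$. One should expect $A$ to grow when a diffusion is discretized more finely. Theorem~\ref{UP} contains no such constant.

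The upper bounds use that half-spaces can be approximated from the inside by a small family of sets. This fails for general VC classes \citep{BKMS}, and we do not know whether Theorem~\ref{UP} extends to them.

\section{Applications}

\subsection{Monotone problems}
Suppose that $\E[Z_{k+1}\mid\F_k]-Z_k=-\gamma_k\ip{\theta}{\xi_k}$ with an unknown vector $\theta$ and an unknown adapted process $\gamma_k>0$. Suppose also that $\ip{\theta}{\xi_k}$ stays positive once it has become positive. This is an instance of the monotone case of \citet{CRS}. It arises in the shutdown of a plant whose expected running loss is an increasing affine function of nondecreasing wear measurements.

If $\ip{\theta}{\xi_k}\le0$, then $Q_k\ge\E[Z_{k+1}\mid\F_k]\ge Z_k$. Otherwise $Z$ is a supermartingale from date $k$ on, so $Q_k\le Z_k$. Hence (A) holds with $s=1$, and for rewards in $[0,1]$ the bound \eqref{up} applies whatever the law of the measurements.

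\subsection{Parametric exercise rules}
The max-call example of \citet{B} uses regions defined by two thresholds that are common to all dates. These are quadrants in two features, so Theorem~\ref{LB} and Proposition~\ref{ERM} concern this very type of family. A guarantee for it that is uniform in $K$ must use more about the model than (A).

For the max-call itself such a family is only an approximation. When (A) is in doubt, one can run the algorithm of Theorem~\ref{UP} on one third of the paths and the usual optimization on another third, and choose between the two rules on the last third. The choice costs at most $C/\sqrt M$ in expectation. Thus \eqref{up} remains valid under (A), and without (A) one keeps, up to this cost, the guarantee of the usual method.

\section{Proof of main results}

We use four lemmas from Section~\ref{aux} and the following notation. Put $a_k=V_k-Q_k\ge0$ and define the \emph{premium measure}
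\[
\mu(T)=\E\sum_{k<K}a_k\mathbf 1\{\xi_k\in T\},\qquad T\subset\R^d .
\]
Its total mass is at most $1$ by Lemma~\ref{basic}. Under (A) it is carried by $S^*$.

A \emph{frame} is a tuple $\bv=(v_1,\dots,v_d)$ of vectors in $\R^d$, some of which may be zero. It \emph{covers} $w$ if $w=\sum t_iv_i$ with all $t_i>0$. Put $\bar v=\sum v_i$ and
\[
D(\bv)=\{x:\ip{v_i}{x}>0>\ip{v_j}{x}\text{ for some }i,j\}.
\]
If $\bv$ covers $w$, then
\begin{equation}\label{sign}
\sgn\ip{w}{x}=\sgn\ip{\bar v}{x}\quad\text{for }x\notin D(\bv),
\end{equation}
and this sign is determined by the signs of the $\ip{v_i}{x}$. A set is \emph{simple} if it has the form
\[
D\big((\bar u^1,\dots,\bar u^d)\big)\setminus\bigcup_{i\le d}D(\bu^i)
\]
for some frames $\bu^1,\dots,\bu^d$. Recall that $n$ linear forms on $\R^d$ have at most $\sum_{i\le d}2^i\binom ni\le(2n+1)^d$ sign patterns. Membership in a simple set is a fixed function of the signs of $d^2$ linear forms. Hence the simple sets cut out at most $(2n+1)^{d^3}$ subsets of any $n$ points.

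Lemma~\ref{frames} associates with a finite set $\cA\subset\R^d$ a finite family $\cV(\cA)$ of frames that cover all vectors. Let $\fB(\cA)$ consist of the sets
\[
S_{(\bar v^1,\dots,\bar v^s)}\setminus\bigcup_{i\le s}D(\bv^i),\qquad\bv^1,\dots,\bv^s\in\cV(\cA).
\]
Choose $\bv^i$ to cover $\theta_i^*$. By \eqref{sign}, $\fB(\cA)$ then contains the set
\begin{equation}\label{inner}
B^*(\cA)=S^*\setminus\bigcup_{i\le s}D(\bv^i)\subset S^* .
\end{equation}

\subsection{Proof of Theorem~\ref{UP}}

Put $J=\log^*K$ and $\varepsilon=C_0d^2J\ell/M$, where $C_0$ is a large absolute constant. We may assume $\varepsilon\le1/2$, since otherwise \eqref{up} is trivial. Note that $\varepsilon\ge1/M$. Set aside batches $0,\dots,J$ of $m=\lfloor M/(2J+2)\rfloor\ge M/(8J)$ paths each. At least $M/2$ paths remain.

\paragraph{The algorithm} We construct Borel maps $\pi_j:\R^d\to\R^d$ and finite sets $\cA_j$. Let $\pi_0$ be the identity, and let $\cA_0$ consist of all $\xi_k$, $k<K$, in batch $0$. For $j<J$ proceed as follows.

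Call two points equivalent if they have the same signs against all vectors of all frames in $\cV(\cA_j)$. Let $\rho_j$ send each point to a fixed representative of its class, and put $\pi_{j+1}=\rho_j\circ\pi_j$. This map has finite range, so the family
\begin{equation}\label{tests}
\big\{B\cap\pi_{j+1}^{-1}(R):\ B\in\fB(\cA_j),\ R\text{ simple}\big\}
\end{equation}
has a finite size $N_j$. Take $H_j=\lceil C_1M^2\log(2N_j)\rceil$, with an absolute constant $C_1$ so large that $H_j\ge\max\{2,\log_2(2N_j)\}$ and
\[
33\log(H_jN_j)/H_j\le1/(4M)\le\varepsilon/4 .
\]
Apply Lemma~\ref{list}, with the family \eqref{tests} and $H=H_j$, to each path of batch $j+1$. Let $\cA_{j+1}$ consist of the points $\pi_{j+1}(\xi_k)$ at all listed dates of these paths.

Finally, choose $\widehat B\in\fB(\cA_J)$ to maximize the average of $Z_{\tau(B)}$ over the remaining paths, and return $\tau_M=\tau(\widehat B)$.

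\paragraph{Size of the last family} Put $x_j=\log_2(2\max\{|\cA_j|,1\}+1)$. By Lemma~\ref{frames}(a),
\[
\log_2|\cV(\cA_j)|\le3dx_j,\qquad\log_2|\fB(\cA_j)|\le3sdx_j .
\]
The range of $\rho_j$ therefore has at most $2^{Cd^2x_j}$ points, and $\log(2N_j)\le Csd^5x_j$. Since $|\cA_{j+1}|\le3MH_j^3$ and $|\cA_0|\le MK$, we obtain
\[
x_0\le\Lambda+\log_2K,\qquad x_{j+1}\le\Lambda+3\log_2x_j
\]
with $\Lambda=C\ell\ge16$. Let $g_0=\log_2K$ and $g_{j+1}=\max\{1,\log_2g_j\}$. Because $3\log_2(2\Lambda+3)\le\Lambda$, induction gives $x_j\le2\Lambda+3g_j$. As $g_J=1$, every sample satisfies
\begin{equation}\label{size}
\log|\fB(\cA_J)|\le Csd\,\ell .
\end{equation}

\paragraph{Accuracy of the last family} Put
\[
B_j^*=B^*(\cA_j),\qquad\mu_0=\mu,\qquad\mu_{j+1}=\mu_j(\,\cdot\,\cap B_j^*),\qquad\lambda_j=\mu_j\circ\pi_j^{-1}.
\]
The measure $\lambda_j$ depends only on the batches before $j$. Let $\Omega_j$ be the event that $\lambda_j(D(\bv))\le\varepsilon$ for all $\bv\in\cV(\cA_j)$. We claim that $\P(\Omega_j^c)\le1/M$.

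Condition on the batches before $j$, and let $R$ belong to the family $\cR(\lambda_j,\varepsilon)$ of Lemma~\ref{frames}(b). If $j\ge1$, the set $T=B^*_{j-1}\cap\pi_j^{-1}(R)$ belongs to the family used for batch $j$. It is contained in $S^*$, and $\mu(T)\ge\lambda_j(R)>\varepsilon/2$. By Lemma~\ref{list}, each path of batch $j$ contributes a point of $R$ to $\cA_j$ with probability at least $\varepsilon/32$. For $j=0$ the same follows from Lemma~\ref{basic}(a). Hence $\cA_j$ meets every such $R$, except with probability at most
\[
(d/\varepsilon)^{Cd^2}e^{-\varepsilon m/32}\le(dM)^{Cd^2}e^{-C_0d^2\ell/256}\le1/M .
\]
In that case $\cA_j$ meets every $D(\bv)$ with $\lambda_j(D(\bv))>\varepsilon$. Since $D(\bv)\cap\cA_j=\emptyset$ for $\bv\in\cV(\cA_j)$, the claim follows.

Now work on $\bigcap_{j\le J}\Omega_j$. For every $w\in\R^d$ and $j\le J$,
\begin{equation}\label{round}
\mu_j\{x:\sgn\ip{w}{x}\ne\sgn\ip{w}{\pi_j(x)}\}\le j\varepsilon .
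\end{equation}
This is clear for $j=0$. To pass from $j$ to $j+1$, let $\bv\in\cV(\cA_j)$ cover $w$. By \eqref{sign}, $\rho_j$ preserves the sign of $\ip{w}{\cdot}$ outside $D(\bv)$. New disagreements therefore lie in $\pi_j^{-1}(D(\bv))$, which has $\mu_j$-measure at most $\varepsilon$. As $\mu_{j+1}\le\mu_j$, this proves \eqref{round}.

Apply \eqref{round} to the $d$ vectors of a frame $\bv\in\cV(\cA_j)$. This gives
\[
\mu_j(D(\bv))\le\lambda_j(D(\bv))+dj\varepsilon\le(dj+1)\varepsilon .
\]
By \eqref{inner}, the total masses of $\mu_j$ and $\mu_{j+1}$ differ by at most $s(dj+1)\varepsilon$. The measure $\mu_{J+1}\le\mu$ is carried by $B_J^*$, so
\[
\mu(S^*\setminus B_J^*)\le\sum_{j=0}^Js(dj+1)\varepsilon\le4sdJ^2\varepsilon .
\]
Lemma~\ref{basic}(b) now yields
\[
\E\Delta(\tau(B_J^*))\le4sdJ^2\varepsilon+\frac{J+1}{M}\le C\,\frac{sd^3J^3\ell}{M}.
\]
The paths used to choose $\widehat B$ are independent of $\fB(\cA_J)$. By Hoeffding's inequality and \eqref{size},
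\[
\E\Delta(\tau_M)\le\E\Delta(\tau(B_J^*))+C\sqrt{sd\,\ell/M}.
\]
This proves \eqref{up}. \qed

\subsection{Proof of Theorem~\ref{LB}}

Fix an integer $m\ge1$ and put
\[
J=2(m+1)^2,\quad n_1=2^m+1,\quad n_{j+1}=n_j2^{90n_j},\quad p=\min\Big\{1,\frac m{2M}\Big\}.
\]
We prove the lower bound $p/1000$ whenever $K>90n_J^2$. Since $\log^*(90n_J^2+1)\le Cm^2$, for large $K$ we may take $m\ge c\sqrt{\log^*K}$, and the theorem follows.

\paragraph{Construction} Take $n_1$ complete binary trees of depth $90(n_1+\dots+n_J)$. \emph{Layer} $j$ is the set of the $n_j$ nodes at depth $90(n_1+\dots+n_{j-1})$. The laws $\P_\beta$ are indexed by the branches $\beta$ from a root to a leaf. At each date $k<K$ a path \emph{shows} either a node or a blank.

With probability $1-p$ the path is \emph{idle}. It then shows only blanks, $Z_k=0$ for $k<K$, and $Z_K=1$. Otherwise it is \emph{active}, and it draws a uniform \emph{scale} $j\in\{1,\dots,J\}$ and an independent uniform subset $O$ of the roots. Put
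\[
n=n_j,\qquad k^*=90n^2,\qquad\kappa=\frac1{16k^*},\qquad\sigma=3n\kappa=\frac1{480n}.
\]
Place a token on each node of layer $j$. At dates $k=1,\dots,k^*$ serve the tokens in a fixed cyclic order. At date $k$ a uniformly random child $e_k$ of the node under the served token is proposed, and a sign $\eta_k$ is generated:
\begin{itemize}
\item if the token is on $\beta$, then $\eta_k=-1$ if $e_k\in\beta$, and $\eta_k=1$ otherwise;
\item for any other token, $\eta_k$ is an independent fair sign.
\end{itemize}
The token moves to $e_k$ if $\eta_k=-1$, and to the other child if $\eta_k=1$. Thus exactly one token starts on $\beta$, and it stays on $\beta$.

Let $W_1=1/4$ and $W_{k+1}=W_k+\sigma\eta_k-\kappa$. Let $\zeta$ be the first $k\le k^*$ with $|W_k-1/4|\ge1/8$, and $k^*+1$ if there is none. Then $1/10<W_k<1/2$ for $k\le\zeta$. For $k<\zeta$ put
\[
Z_k=W_k-\sigma-\kappa ,
\]
and show $e_k$ if its root lies in $O$, and a blank otherwise. For $\zeta\le k<K$ put $Z_k=0$ and show a blank. Call the path \emph{low} if the root of $\beta$ lies in $O$, and \emph{high} otherwise. Put $Z_K=W_\zeta-\kappa$ on low paths and $Z_K=1$ on high paths.

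The \emph{history} at date $k$ records $k$, whether the path is idle, and for an active path $j$, $O$, the $e_i$ with $i\le k$ and the $\eta_i$ with $i<k$. At date $K$ it also records whether the path is low. The reward and the shown symbol are functions of the history that do not depend on $\beta$.

\paragraph{The optimal region} We claim that $Z_k>Q_k$ if a node of $\beta$ is shown at date $k$, and $Z_k<Q_k$ otherwise. This is clear on idle paths, on high paths, and for $k\ge\zeta$. So consider a low path and $k<\zeta$.

Let $\cH_k$ be generated by $j$, $O$ and the pairs $(e_i,\eta_i)$ with $i<k$. Then $\cH_k\subset\F_k\subset\cH_{k+1}$ under $\P_\beta$. Since the proposal is uniform, $\eta_k$ is a fair sign given $\cH_k$. Hence $W_k+\kappa k$ is an $(\cH_k)$-martingale. For a stopping time $\tau$, the time $\tau'=(\tau+1)\wedge\zeta$ is an $(\cH_k)$-stopping time, and
\begin{equation}\label{dom}
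Z_\tau\le W_{\tau'}\quad\text{on low paths.}
\end{equation}

If a node of $\beta$ is shown, then $Z_k=W_{k+1}$. For every $\tau>k$ we have $\E[Z_\tau\mid\cH_{k+1}]\le W_{k+1}-\kappa$. This is immediate if $\zeta=k+1$, and otherwise it follows from \eqref{dom} and $\tau'\ge k+2$. Thus $Q_k<Z_k$.

If no node of $\beta$ is shown, then $\E[\eta_k\mid\F_k]\ge0$, so $\E[W_{k+1}\mid\F_k]\ge Z_k+\sigma$. Let $\tau$ be the next date at which a node of $\beta$ is shown, or $K$ if there is none. Then $Z_\tau\ge W_{\tau'}-\kappa$. The token on $\beta$ is served once in every $n$ dates, and each service proposes a node of $\beta$ with probability $1/2$. Hence $\E[\tau'-(k+1)\mid\cH_{k+1}]\le2n$, and
\[
Q_k\ge Z_k+\sigma-(2n+1)\kappa>Z_k .
\]
This proves the claim. The same computation with $k=0$ shows that, given $(j,O)$, the optimal value on a low path is at least $1/4-\sigma$.

\paragraph{Embedding in the plane} Assign to each node a nondegenerate interval $[l,r]\subset(0,1)$. Choose the intervals of different roots disjoint, and those of two siblings disjoint and inside the interval of their parent. Assign $[2,3]$ to the blank. Let $b$ be the midpoint of the interval of the leaf of $\beta$. Then $l<b<r$ for the nodes of $\beta$, and $b\notin[l,r]$ for all other symbols.

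Consequently $(-l,r)$ lies in the quadrant $\{x_1>-b,\ x_2>b\}$ for the nodes of $\beta$, and outside its closure for all other symbols. The same is true of the point $(l+r,lr)$ and the half-plane $\{x_2-bx_1+b^2<0\}$. There are finitely many histories and branches. We can therefore code the histories by distinct points of $\R^2$, each so close to the point of its shown symbol that these relations persist for all $\beta$. Let $X_k$ be the code of the history at date $k$. It determines the past, so $X$ is a Markov chain, and (A) holds with strict inequalities.

\paragraph{The loss} Let $\beta$ be uniformly distributed. Consider the $M$ sample paths and the new path on which $\tau_M$ is used. Let $\mathcal E$ be the event that the new path is active, at most $m$ sample paths are active, and all active paths have different scales. Markov's inequality and a union bound give $\P(\mathcal E)\ge p\cdot\frac12\cdot\frac34$.

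Condition on which paths are active, on their scales and on their sets $O$. These variables are independent of $\beta$. For the new path they are known at date $1$. Hence the expected loss is nonnegative given these variables, $\beta$ and the sample, and we may restrict attention to $\mathcal E$.

Record each $e_k$ as ``left'' or ``right'', and regard $\beta$ as a root followed by independent fair digits. A path of scale $j$ reads the digits in the $90n_j$ levels below layer $j$. On $\mathcal E$ these digits are independent of the root, of the digits above layer $j$, and of the paths of smaller scale. Given all of the latter, the pairs $(e_k,\eta_k)$ of this path are therefore independent and uniform, for the token on $\beta$ just as for the others. By induction over the scales, the pairs of all active paths are independent, uniform, and independent of the root of $\beta$.

The only information about the root in the sample is thus which paths are low. Given the sample, the root is uniform on the set $I$ of roots compatible with this information. The new path, with its set $O$, is low with conditional probability $f=|I\cap O|/|I|$. Whether it is low or high, its history before date $K$ has the same law $\P_0$, under which the pairs are independent and uniform.

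Fix the sample and the randomness of the algorithm, and put $q=\P_0(\tau_M<K)$. The conditional loss on a high path is at least $q/2$. Under $\P_0$ the process $W_k+\kappa k$ is again a martingale, and Kolmogorov's inequality gives
\[
\P_0(\zeta\le k^*)\le16^2\sigma^2k^*=1/10 .
\]
By \eqref{dom}, the conditional expected reward on a low path is at most
\[
\tfrac14-\kappa\E_0[\tau_M'-1]\le\tfrac14-\tfrac1{16}\P_0(\tau_M=K,\ \zeta=k^*+1)\le\tfrac14-\tfrac1{16}\big(\tfrac9{10}-q\big).
\]
The two conditional losses are nonnegative, and their sum is at least
\[
\tfrac q2+\tfrac1{16}\big(\tfrac9{10}-q\big)-\sigma\ge\tfrac1{20}.
\]
Their average with weights $f$ and $1-f$ is therefore at least $f(1-f)/20$.

It remains to average over the sets $O$. The set $O$ of the new path is independent of $I$, so $\E[f(1-f)\mid I]=(1-1/|I|)/4$. Each of the $2^m$ false roots belongs to $I$ independently, with probability at least $2^{-m}$. Thus $|I|\ge2$ with probability at least $1/2$. The loss averaged over $\beta$ is at least
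\[
\frac{3p}8\cdot\frac1{20}\cdot\frac18\cdot\frac12\ge\frac p{1000},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{FAST}}

In this proof $C'$ denotes constants depending only on $\alpha$ and $A$. Put $\varepsilon=C_0d^2\ell/M$, and assume as before that $\varepsilon\le1/2$. Let $H$ be the least positive integer with $A(2/H)^\alpha\le\varepsilon/4$. Apply Lemma~\ref{last} to $\lfloor M/2\rfloor$ paths, and let $\cA$ be the set of features at the listed dates. Then $|\cA|\le M(H+1)$, so $\log|\fB(\cA)|\le C'sd\,\ell$. Choose $\widehat B\in\fB(\cA)$ to maximize the average reward on the other paths, and return $\tau(\widehat B)$.

Each of the first paths contributes a point of a given $R\in\cR(\mu,\varepsilon)$ with probability at least $\varepsilon/8$. As in the proof of Theorem~\ref{UP}, with probability at least $1-1/M$ we have $\mu(D(\bv))\le\varepsilon$ for all $\bv\in\cV(\cA)$. By \eqref{inner} and Lemma~\ref{basic}(b),
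\begin{equation}\label{appr}
\E\Delta(\tau(B^*(\cA)))\le s\varepsilon+1/M .
\end{equation}

The remaining step is the margin argument of \citet{MT} and \citet{B}. The time $\tau^*=\tau(S^*)$ is optimal. On $\{\tau\ne\tau^*\}$ the integrand in Lemma~\ref{basic}(b) is at least $|Z_k-Q_k|$ with $k=\tau\wedge\tau^*$. Hence $\P(\tau\ne\tau^*)\le A\delta^\alpha+\Delta(\tau)/\delta$ for all $\delta>0$, and
\[
\E(Z_{\tau^*}-Z_\tau)^2\le(A+1)\Delta(\tau)^{\alpha/(1+\alpha)} .
\]
Put $t=\log(2M|\fB(\cA)|)/M$ and $\Delta_B=\Delta(\tau(B))$. We may assume $t\le1$. By Bernstein's inequality, with probability at least $1-1/M$ the empirical mean of $Z_{\tau^*}-Z_{\tau(B)}$ differs from $\Delta_B$, for all $B\in\fB(\cA)$, by at most
\[
C'\Big(\sqrt{t\,\Delta_B^{\alpha/(1+\alpha)}}+t\Big)\le\tfrac12\Delta_B+C't^{\frac{1+\alpha}{2+\alpha}} .
\]
On this event $\Delta_{\widehat B}\le3\Delta_{B^*(\cA)}+C't^{(1+\alpha)/(2+\alpha)}$. Together with \eqref{appr} this proves the theorem. \qed

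\subsection{Proof of Proposition~\ref{ERM}}

Put $r=\min\{M,\lfloor\log_{11}(K-1)\rfloor\}$ and $\varepsilon=\frac1{12}\sqrt{r/M}$. Let $z_k=(k,-k^2)$ for $0\le k<K$. Each of these points can be separated from the others by a quadrant and by a half-plane. Let the $X_k$ be independent. For $k<K$ let $X_k$ equal $z_k$ or $z_0$ with equal probabilities, with rewards $1/2-\varepsilon$ and $0$ respectively. Let $Z_K$ be $0$ or $1$ with equal probabilities.

Then $Q_k=1/2$ and $|Z_k-Q_k|\ge\varepsilon$ for $k<K$, and (A) holds with a region that contains no $z_k$. A region that contains some $z_k$ has loss at least $\varepsilon/2$.

Put $c_i=1/2-\varepsilon-Z_K^{(i)}$, so that $|c_i|\ge1/4$. With probability at least $1/2$ we have $\sum_ic_i\ge-\varepsilon M$. Condition on such values $c_i$. The total sample reward of a region containing only $z_k$, $k\ge1$, exceeds that of a region containing none of the points by $\frac12\sum_i(1+\eta_{ik})c_i$, where the $\eta_{ik}$ are independent fair signs. This is positive if $\sum_i\eta_{ik}c_i>\varepsilon M$.

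Split the paths into $r$ blocks of size at least $M/(2r)$. By the Paley--Zygmund inequality and symmetry, the sum over one block exceeds $\frac18\sqrt{M/(2r)}$ with probability at least $3/32>1/11$. Hence $\sum_i\eta_{ik}c_i>\varepsilon M$ with probability at least $11^{-r}\ge1/(K-1)$, independently for $k=1,\dots,K-1$. With conditional probability at least $1/2$ this happens for some $k$, and then every maximizer contains one of the points. The expected loss is at least $\varepsilon/8$. Finally, $\varepsilon=1/12$ if $K>11^M$. \qed

\section{Auxiliary results}\label{aux}

The first lemma is the classical early exercise premium representation.

\begin{lem}\label{basic}
Let $\tau\le K$ be a stopping time.
\begin{itemize}
\item[(a)] We have $\E\sum_{\tau\le k<K}a_k\le\P(\tau<K)$. In particular, $\mu(T)\le\P(\tau(T)<K)$.
\item[(b)] We have $\Delta(\tau)=\E[V_\tau-Z_\tau+\sum_{k<\tau}a_k]$. Under \textup{(A)}, every Borel set $B\subset S^*$ satisfies $\Delta(\tau(B))\le\mu(S^*\setminus B)$.
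\end{itemize}
\end{lem}

\begin{proof}
The process $V_k+\sum_{j<k}a_j$ is a martingale, and $0\le V_k\le1$. Optional sampling gives (a) and the identity in (b). If $B\subset S^*$, then $V_{\tau(B)}=Z_{\tau(B)}$, and $\xi_k\notin B$ for $k<\tau(B)$.
\end{proof}

The next lemma is the main step of the upper bound. In its proof each candidate set bets, when it is visited, that the reward will fall. The bets are arranged to telescope, so that the total wealth stays bounded on every path. A candidate inside the stopping region earns its premium on average. It can therefore have a large premium only if it often holds one of the few bets that are never settled, or becomes wealthy enough to be listed directly.

\begin{lem}\label{list}
Let $T_1,\dots,T_N\subset\R^d$ be Borel sets and let $H\ge\max\{2,\log_2(2N)\}$ be an integer. There is a deterministic procedure, not depending on the law of the chain, that selects from a path $(\xi_k,Z_k)_{k<K}$ a set $\cL$ of at most $3H^3$ dates and has the following property. If $V_k=Z_k$ almost surely on $\{\xi_k\in T_i\}$ for all $k<K$, then
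\[
\mu(T_i)\le8\,\P(\xi_k\in T_i\text{ for some }k\in\cL)+\frac{33\log(HN)}{H}.
\]
\end{lem}

\begin{proof}
\emph{The procedure.} Write $HZ_k=b_k+y_k$ with $b_k=\min\{\lfloor HZ_k\rfloor,H-1\}$, so that $y_k\in[0,1]$. Let $U$ be the power of two in $[N,2N)$. A \emph{slot} is a pair $(u,b)$, where $b\in\{0,\dots,H-1\}$ and $u$ is an integer power of two with $2^{-H^2}\le u<U$. There are at most $H^3+H^2$ slots, and initially they are empty.

Each index $i\le N$ has a weight $w_i$, initially $1$, and we put $w(F)=\sum_{i\in F}w_i$. At any moment an index is \emph{free}, \emph{retired}, or \emph{held} in exactly one slot. Initially all are free. At date $k<K$ let $F$ be the set of free indices $i$ with $\xi_k\in T_i$, and carry out the following steps.
\begin{enumerate}
\item If $w(F)<2^{-H^2}$, go to the next date.
\item If $w(F)\ge U$, retire the indices in $F$ for good, \emph{mark} the date $k$, and go to the next date.
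\item Let $u$ be the power of two with $u\le w(F)<2u$. If the slot $(u,b_k)$ has already been filled at date $k$, add $F$ to its content and go to the next date.
\item Otherwise let $F'$ be the content of the slot $(u,b_k)$. If $F'\ne\emptyset$, it was put there at a date $t<k$. In that case free the indices in $F'$ and multiply their weights by
\[
\exp\big(-\gamma(y_k-y_t)/8\big),\qquad\gamma=(2-y_t)\,u/w(F').
\]
Fill the slot with $F$. Replace $F$ by $\{i\in F':\xi_k\in T_i\}$ and return to step 1.
\end{enumerate}
Step 4 uses each slot at most once per date, so the loop ends. Let $\cL$ consist of the marked dates and of the last filling date of each slot.

An addition in step 3 occurs at most once per date, and the weights of held and retired indices do not change. Thus at the end of each date a nonempty slot $(u,b)$ has weight in $[u,4u)$. Its coefficient $\gamma$ lies in $[1/4,2]$ and is known at the end of the date on which the slot was filled.

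\emph{Length of the list.} Let $f(y)=2y-y^2/2$, which takes values in $[0,3/2]$ on $[0,1]$. Consider an update in step 4 and put $\delta=y_k-y_t$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$ and $w(F')\ge u$, we see that the total weight increases by at most
\[
-\frac u8(2-y_t)\delta+\frac u{16}\delta^2=-\frac u8\big(f(y_k)-f(y_t)\big).
\]
For a fixed slot these bounds telescope, and their partial sums are at most $u/4$. Hence at all times
\begin{equation}\label{mass}
\sum_iw_i\le N+HU/4\le HN .
\end{equation}
Each marked date retires weight at least $N$, so at most $H$ dates are marked. Therefore $|\cL|\le3H^3$.

\emph{The premium.} Fix $i$ as in the statement. Let $\gamma_k$ be the coefficient of the slot that holds $i$ at the end of date $k$, and $\gamma_k=0$ if $i$ is not held. This process is adapted. Put
\[
\Gamma_k=\sum_{j<k}\gamma_j(V_j-V_{j+1}),\qquad\text{so that}\qquad\E\Gamma_K=\E\sum_{k<K}\gamma_ka_k .
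\]
Suppose that $i$ enters a slot at date $t$ and is freed at date $k$. Then $V_t=Z_t$, $V_k\ge Z_k$ and $b_k=b_t$. The contribution of this stay to $\Gamma$ is
\[
\gamma(V_t-V_k)\le\gamma(Z_t-Z_k)=-\gamma(y_k-y_t)/H .
\]
The right side is $8/H$ times the change of $\log w_i$. At most one stay is never completed, and it contributes at most $2$.

Let $E_1$ be the event that $i$ is retired, and $E_2$ the event that $i$ is held at the end of date $K-1$. These events are disjoint, and on each of them $\xi_k\in T_i$ for some $k\in\cL$. By \eqref{mass},
\begin{equation}\label{gain}
\E\sum_{k<K}\gamma_ka_k\le\frac8H\log(HN)+2\P(E_2).
\end{equation}

Let $E_3$ be the event that at the end of some date $k$ the index $i$ is free and $w_i<2^{-H^2}$. At such a date all its stays are completed, so $\Gamma_k\le(8/H)\log w_i<-5H$. On the other hand, $\Gamma_k$ is at least the martingale $-\sum_{j<k}\gamma_j(V_{j+1}-Q_j)$. This martingale has variance at most $12$, because $\gamma_j\le2$ and
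\[
\E\sum_{j<K}(V_{j+1}-Q_j)^2=\E[V_K^2-V_1^2]+\E\sum_{j<K}(V_j^2-Q_j^2)\le1+2\E\sum_{j<K}a_j\le3 .
\]
Kolmogorov's inequality gives $\P(E_3)\le1/(2H^2)$.

Let $\tau$ be the first date at the end of which $i$ is retired, or is free with $w_i<2^{-H^2}$, and let $\tau=K$ if there is none. If $k<\tau$ and $\xi_k\in T_i$, then $i$ is held at the end of date $k$, since only step 1 could leave it free. In that case $\gamma_k\ge1/4$. By Lemma~\ref{basic}(a) and \eqref{gain},
\[
\mu(T_i)\le4\E\sum_{k<K}\gamma_ka_k+\P(\tau<K)\le\frac{32}H\log(HN)+8\P(E_2)+\P(E_1)+\frac1{2H^2}.
\]
This implies the assertion.
\end{proof}

When small gaps between $Z_k$ and $Q_k$ are unlikely, last passage times can replace this construction.

\begin{lem}\label{last}
Let $H\ge1$ be an integer. For $b=0,\dots,H$ take the last date $k<K$ with $Z_k\ge b/H$, if there is one, and let $\cL$ be the set of these dates. For every Borel set $T$,
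\[
\mu(T)\le2\,\P(\xi_k\in T\text{ for some }k\in\cL)+\P\Big(\min_{k<K}|Z_k-Q_k|<2/H\Big).
\]
\end{lem}

\begin{proof}
By Lemma~\ref{basic}(a), the dates with $0<a_k<2/H$ contribute at most the last term. Call $k<K$ \emph{good} if $\xi_k\in T$ and $a_k\ge2/H$. Let $t_1$ be the first good date. Let $t_l'$ be the first $k$ with $t_l<k<K$ and $Z_k\ge\lfloor HZ_{t_l}\rfloor/H$, and let $t_{l+1}$ be the first good date not before $t_l'$. Each of these times equals $K$ if it does not exist. The intervals $[t_l,t_l')$ cover the good dates.

Put $\nu_l=\E\sum_{t_l\le k<t_l'}a_k=\E[V_{t_l}-V_{t_l'}]$. Since $V=Z$ at good dates and $V\ge Z$ always,
\[
\tfrac2H\P(t_l<K)\le\nu_l\le\tfrac1H\P(t_l<K)+\P(t_l<K=t_l').
\]
Hence $\nu_l\le2\P(t_l<K=t_l')$. The events on the right are disjoint, and on the $l$-th one $t_l\in\cL$. Summing over $l$ completes the proof.
\end{proof}

The last lemma follows the construction of \citet{BKMS}. We use the $\varepsilon$-net theorem \citep{HW,BEHW}: for a class of VC dimension $h$, a measure of total mass at most $1$ and $0<\varepsilon\le1/2$, there is a set of at most $Ch\varepsilon^{-1}\log(1/\varepsilon)$ points that meets every member of measure greater than $\varepsilon$. Its measurability requirement holds for the semialgebraic class below.

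\begin{lem}\label{frames}
\textup{(a)} Let $\cA\subset\R^d$ have at most $n$ points, $n\ge1$. There is a family $\cV(\cA)$ of at most $(2n+1)^{3d}$ frames such that every vector is covered by one of them, and $D(\bv)\cap\cA=\emptyset$ for each of them.

\textup{(b)} Let $\lambda$ be a Borel measure on $\R^d$ of total mass at most $1$, and let $0<\varepsilon\le1/2$. There is a family $\cR(\lambda,\varepsilon)$ of at most $(d/\varepsilon)^{Cd^2}$ simple sets, each of measure greater than $\varepsilon/2$, such that every $D(\bv)$ of measure greater than $\varepsilon$ contains one of them.
\end{lem}

\begin{proof}
(a) For each sign pattern that a linear form can have on $\cA$, fix a vector with that pattern. For definiteness take the solution of least norm of the corresponding system $\ip{v}{z}\ge1$, $=0$ or $\le-1$, $z\in\cA$. This choice is measurable in $\cA$, and the same rule can be used for the maps $\rho_j$ above. Fix also a basis of $\cA^\perp$.

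Start with any $w\in\R^d$. As long as $w\notin\cA^\perp$, let $v$ be the fixed vector with the pattern of $w$, and replace $w$ by $w-tv$, where
\[
t=\min\big\{\ip{w}{z}/\ip{v}{z}:\ z\in\cA,\ \ip{v}{z}\ne0\big\}>0 .
\]
No sign is reversed, zeros are kept, and at least one new zero appears. The span of the zero set $\{z\in\cA:\ip{w}{z}=0\}$ therefore grows strictly, and the process ends after at most $\dim\operatorname{span}\cA$ steps. Write the remainder as a positive combination of signed basis vectors of $\cA^\perp$. The vectors used, padded with zeros, form a frame $\bv$ that covers the original $w$. At each $z\in\cA$, each of them has either the sign of the original $w$ or sign zero. Hence $D(\bv)\cap\cA=\emptyset$.

The frame is determined by the initial pattern, the chain of spans of the zero sets, and the final signs. The chain can be specified by at most $d$ points of $\cA$, each with a flag that tells whether it completes a step. Each of the three items thus has at most $(2n+1)^d$ values.

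(b) The sets $D(\bv)$ cut out at most $(2n+1)^{d^2}$ subsets of $n$ points, so their VC dimension is at most $Cd^3$. Hence there is a set $\cA$ of at most $(d/\varepsilon)^C$ points that meets every $D(\bv)$ of measure greater than $\varepsilon/(2d)$. It follows that $\lambda(D(\bu))\le\varepsilon/(2d)$ for all $\bu\in\cV(\cA)$.

Given $\bv$ with $\lambda(D(\bv))>\varepsilon$, choose $\bu^i\in\cV(\cA)$ covering $v_i$. By \eqref{sign}, the simple set defined by $\bu^1,\dots,\bu^d$ equals $D(\bv)\setminus\bigcup_iD(\bu^i)$, and it has measure greater than $\varepsilon/2$. At most $|\cV(\cA)|^d\le(d/\varepsilon)^{Cd^2}$ sets arise in this way.
\end{proof}

\end{document}
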